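# A SHORT PROOF OF THE CONVERGENCE GUARANTEES FOR DOUBLY SPARSE TRANSFORM LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparsifying transforms can be adapted to data by solving a convex problem, for which Ravishankar and Bresler gave an algorithm with an $O(1/k^2)$ convergence rate. The usual proof of such a rate first establishes a three-point inequality for the proximal gradient step, and then applies it at a specially chosen auxiliary point. In this work, we give a self-contained proof that needs neither. Each iteration yields an exact subgradient of the whole objective at the new iterate, and the rate follows from one telescoping estimate, with a sharper constant. The same identity gives a short proof of the local convergence guarantee for the non-convex variant of the problem.

***Index Terms*—** Sparsifying transforms, Accelerated thresholding, Convergence rates

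## 1. INTRODUCTION

In the transform model, a signal is approximately sparse after multiplication by a matrix $W$, which can be learnt from data [1]. A doubly sparse transform [2] is the product of a sparse matrix and a fixed analytical transform $\Phi$. Ravishankar and Bresler [3] took $W=(I+A)\Phi$ and obtained a convex learning problem. Their main theorem is the $O(1/k^2)$ rate of their algorithm for it, DOSLIST. A second theorem concerns DOSLAM, their algorithm for a non-convex variant. Both proofs are deferred in [3], and the first is described as an adaptation of the analysis of FISTA [4], which builds on Nesterov's method [5].

That analysis has been streamlined several times [6, 7, 8]. The shortest versions known to us, such as [8, Appendix A], have two stages. The first proves that a proximal gradient step from $y$ to $x$ satisfies

$$F(x)+\tfrac L2\|u-x\|^2\le F(u)+\tfrac L2\|u-y\|^2\quad\forall\,u.\tag{1}$$

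This combines an upper model of the smooth term, a lower model of it, and the strong convexity of the proximal subproblem. The second stage substitutes a suitable convex combination for $u$, applies Jensen's inequality, and rescales the norms so that they telescope. The recent description of acceleration as gradient descent in moving coordinates [9, Section 4.5] also rests on a one-step lemma. For DOSLAM, the closest analysis known to us is that of a related alternating algorithm in [10].

In this work, we remove both (1) and the auxiliary point. The models in the first stage are needed because the gradient is evaluated at $y$, while the objective is measured at $x$. In transform learning the smooth term is quadratic, so the gradient can be moved from $y$ to $x$ exactly. After that, only the definition of a subgradient and the non-negativity of one square are needed.

The ingredients have precedents. That soft thresholding for least squares is an implicit step in a modified metric is the surrogate idea of Daubechies, Defrise, and De Mol [11]. Accelerated implicit steps are due to Güler [12], and acceleration in modified metrics appears in [13]. Apart from its metric, the quantity that telescopes below is the classical one [4, 5]. Our contribution is the shorter and sharper proof obtained by combining them. It covers the theorem of [3] in full, though not FISTA for non-quadratic smooth terms.

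## 2. TRANSFORM LEARNING

### 2.1. Problem Formulations

Let $Z=\Phi Y\in\mathbb R^{n\times N}$, where $Y$ holds the training signals, and let $\eta,\mu,\xi\ge0$. The variable is a pair $x=(A,X)$, where $A\in\mathbb R^{n\times n}$ has a zero diagonal and $X\in\mathbb R^{n\times N}$. All gradients are taken in this space of pairs, with the trace inner product. Define

$$f(A,X)=\|(I+A)Z-X\|_F^2+\tfrac\eta4\|A+A^T\|_F^2 .$$

The convex and non-convex problems of [3] are

$$\text{(P1)}\quad\min_{A,X}\ f(A,X)+\mu\|A\|_1+\xi\|X\|_1,$$

$$\text{(P2)}\quad\min_{A,X}\ f(A,X)+\mu\|A\|_1\quad s.t.\ \ \|X_j\|_0\le s\ \ \forall\,j.$$

Here, $X_j$ is the $j^{th}$ column of $X$, and $1\le s\le n$. We write $F$ for the objective of (P1), and $g$ for that of (P2), with $g=+\infty$ when $X$ is infeasible.

We call $p$ a subgradient of $F$ at $x$, written $p\in\partial F(x)$, if $F(x)-F(u)\le\langle p,x-u\rangle$ for all $u$. Subgradients of summands add up to a subgradient of the sum. Soft thresholding acts entrywise by $S_\tau(b)=\mathrm{sign}(b)(|b|-\tau)_+$. The amount removed, $b-S_\tau(b)$, lies in $[-\tau,\tau]$, and equals $\tau\,\mathrm{sign}(S_\tau(b))$ when $S_\tau(b)\ne0$. It is therefore a subgradient of $\tau|\cdot|$ at $S_\tau(b)$.

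### 2.2. Algorithms and Properties

**DOSLIST Algorithm.** Let $D(A,X)=(L_AA,L_XX)$. As in [3], the constants $L_A,L_X>0$ are assumed to satisfy

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac12\langle d,Dd\rangle\quad\forall\,x,d.\tag{2}$$

Let $S$ apply $S_{\mu/L_A}$ to the first block and $S_{\xi/L_X}$ to the second. Starting from $y^1=x^0$ and $t_1=1$, the iterates $x^k=(A^k,X^k)$ are given by

$$x^k=S\big(y^k-D^{-1}\nabla f(y^k)\big),\tag{3}$$

$$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad y^{k+1}=x^k+\frac{t_k-1}{t_{k+1}}(x^k-x^{k-1}).\tag{4}$$

In [3], $y^k$ is written $(Q^k,R^k)$, and $X^0=S_{\xi/2}(Z+A^0Z)$. We allow any $x^0$.

**DOSLAM Algorithm.** Let $H_s(U)$ be the set of feasible codes nearest to $U$. These are obtained by keeping $s$ entries of largest magnitude in each column, so there is only one unless there are ties. Let $\hat L>0$ be a Lipschitz constant of $\nabla_Af(\cdot,X)$, and define the ISTA map $T_X(A)=S_{\mu/\hat L}\big(A-\nabla_Af(A,X)/\hat L\big)$. With $U^k=(I+A^k)Z$ and any number $m\ge1$ of ISTA steps, the iteration is

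$$X^k\in H_s(U^{k-1}),\qquad A^k=T_{X^k}^{\,m}(A^{k-1}).\tag{5}$$

Ties may be broken arbitrarily. A *fixed point* is a pair with $X\in H_s((I+A)Z)$ and $T_X(A)=A$. Section 3 shows why ties must be treated in this way.

**Convergence of DOSLIST.** The following is the main theorem of [3].

**Theorem 1.** *Let $x^*=(A^*,X^*)$ be any minimizer of (P1). For every $k\ge1$, the DOSLIST iterates satisfy*

$$F(A^k,X^k)-F(A^*,X^*)\le\frac{2C}{(k+1)^2},\tag{6}$$

*where $C=L_A\|A^0-A^*\|_F^2+L_X\|X^0-X^*\|_F^2$.*

*Proof.* The convex quadratic $f$ has a constant Hessian $K\succeq0$, and (2) says that $M=D-K\succeq0$. Write $\|d\|_M^2=\langle d,Md\rangle$.

By (3), $D(y^k-x^k)-\nabla f(y^k)$ is a subgradient of the $\ell_1$ terms at $x^k$. Adding $\nabla f(x^k)=\nabla f(y^k)-K(y^k-x^k)$ gives

$$M(y^k-x^k)\in\partial F(x^k).\tag{7}$$

Put $\delta_k=F(x^k)-F(x^*)$, $t_0=0$, $w^0=x^0-x^*$, and

$$w^k=(x^k-x^*)+(t_k-1)(x^k-x^{k-1}).$$

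For $k\ge1$, (4) and the initialization give $t_k\ge(k+1)/2$, $\ t_k(t_k-1)=t_{k-1}^2$, and $w^{k-1}=x^{k-1}-x^*+t_k(y^k-x^{k-1})$. Hence $w^{k-1}-w^k=t_k(y^k-x^k)$. Testing (7) at $x^*$ and at $x^{k-1}$, we get

$$\begin{aligned}t_k^2\delta_k-t_{k-1}^2\delta_{k-1}&=t_k\big[\delta_k+(t_k-1)(\delta_k-\delta_{k-1})\big]\\&\le t_k\langle M(y^k-x^k),w^k\rangle=\langle M(w^{k-1}-w^k),w^k\rangle\\&\le\tfrac12\|w^{k-1}\|_M^2-\tfrac12\|w^k\|_M^2 ,\end{aligned}\tag{8}$$

where the last step is $\|w^{k-1}-w^k\|_M^2\ge0$. Summing gives $t_k^2\delta_k\le\frac12\|w^0\|_M^2\le\frac12\langle w^0,Dw^0\rangle=C/2$, and (6) follows. $\blacksquare$

The proof gives more than was claimed. With $E=A^0-A^*$, the constant $C$ can be replaced by

$$C'=\|w^0\|_M^2=C-2\|EZ-(X^0-X^*)\|_F^2-\tfrac\eta2\|E+E^T\|_F^2 .$$

The operator $M$ may be singular, and neither the first iteration nor the two block constants require separate treatment.

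The estimate (8) also has a mechanical meaning, which the proof does not use. Regard $\tau_k=t_k^2$ as time and $v^k=\tau_k(x^k-x^*)$ as position. The time step is $\tau_k-\tau_{k-1}=t_k$, and

$$\frac{v^k-v^{k-1}}{t_k}=w^k,\qquad M\,\frac{w^k-w^{k-1}}{t_k}\in-\partial F(x^k).\tag{9}$$

This is the backward Euler scheme for a frictionless particle of mass $M$ in the potential $\tau[F(x^*+v/\tau)-F(x^*)]$, which is non-increasing in $\tau$ by convexity. The proof shows that the potential energy $t_k^2\delta_k$ never exceeds the initial kinetic energy. Related viewpoints include the differential equation of [14], the implicit schemes of [15], and the dilated coordinates of [16].

**Convergence of DOSLAM.** We now prove the second theorem of [3]. Let $\beta_s(u)$ be the $s^{th}$ largest magnitude in a vector $u$. A minimum over the empty set is $+\infty$.

**Theorem 2.** *For any initialization, the DOSLAM objective values $g_k=g(A^k,X^k)$ are non-increasing and have a finite limit $g^*$. The iterates are bounded. Every accumulation point $(A,X)$ is a fixed point, and*

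$$g(A+dA,X+dX)\ge g(A,X)=g^*\tag{10}$$

*for all $dA$ with zero diagonal and all $dX$ such that, with $U=(I+A)Z$, either*

*(a) $\langle U-X,dX\rangle\le0$, or*

*(b) $\max_{i,j}|dX_{ij}|<\min_j\{\beta_s(U_j):\|U_j\|_0>s\}$.*

*In particular, $dX$ is unrestricted if every column of $U$ is $s$-sparse.*

*Proof. Descent.* Let $F_0=f+\mu\|A\|_1$, and let $K_A\preceq\hat LI$ be the Hessian of $f$ in $A$. Put $A^+=T_X(A)$ and $d=A-A^+$. Exactly as in (7),

$$(\hat LI-K_A)d\in\nabla_Af(A^+,X)+\mu\,\partial\|A^+\|_1.\tag{11}$$

Expanding the quadratic $f(\cdot,X)$ about $A^+$ therefore gives

$$F_0(A,X)-F_0(A^+,X)\ge\langle(\hat LI-K_A)d,d\rangle+\tfrac12\langle K_Ad,d\rangle\ge\tfrac{\hat L}2\|d\|_F^2 .$$

Sparse coding minimizes $g$ over $X$, so $g_{k-1}\ge g(A^{k-1},X^k)\ge g_k\ge0$, and $g_1$ is finite. Thus $g_k\downarrow g^*$ and $\Delta_k=g_{k-1}-g_k\to0$. Each ISTA step in iteration $k$ has length at most $\sqrt{2\Delta_k/\hat L}$, so

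$$\|A^k-A^{k-1}\|_F=O(\sqrt{\Delta_k}).\tag{12}$$

*Boundedness.* Since $\|X^k\|_F\le\|U^{k-1}\|_F$, it suffices to bound $A^k$. For $\mu>0$, use $\mu\|A^k\|_1\le g_1$. The case $\mu=0$ is covered by Proposition 1 below, which uses only the preceding paragraph.

*Fixed points.* Let $(A^k,X^k)\to(A,X)$ along a subsequence. Then $A^{k-1}\to A$ along it by (12). The feasible set is closed and $F_0$ is continuous, so $g(A,X)=g^*$. For every feasible $X'$, we have $\|U^{k-1}-X^k\|_F\le\|U^{k-1}-X'\|_F$. Also, $T_{X^k}(A^{k-1})-A^{k-1}\to0$. Passing to the limit gives $X\in H_s(U)$ and $T_X(A)=A$.

*Local optimality.* By (11) with $d=0$, the pair $(0,-2(U-X))$ is a subgradient of the jointly convex $F_0$ at $(A,X)$. Since $g\ge F_0$,

$$g(A+dA,X+dX)\ge g^*-2\langle U-X,dX\rangle .$$

This settles (a). For (b), we may assume that $X+dX$ is feasible. If $\|U_j\|_0\le s$, then $U_j-X_j=0$. Otherwise, $X_j$ has $s$ nonzero entries of magnitude at least $\beta_s(U_j)$, and $dX_j$ cancels none of them. Feasibility then confines $dX_j$ to the support of $X_j$, where $U_j-X_j$ vanishes. Hence $\langle U-X,dX\rangle=0$, and (a) applies. $\blacksquare$

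If the transform update is performed first, the subsequent iterates are the pairs $(A^{k-1},X^k)$ of a run of (5). The interlacing of objective values above and (12) show that Theorem 2 holds for that order too.

It remains to prove boundedness when $\mu=0$, where the objective need not be coercive. The argument works for all $\mu\ge0$ and gives a conclusion not stated in [3]. It is an elementary instance of the Łojasiewicz method [17, 18], and uses the familiar fact that an $\ell_1$ problem is quadratic on each sign pattern (cf. [19]).

**Proposition 1.** *The DOSLAM sequences $\{g_k\}$ and $\{A^k\}$ converge geometrically.*

*Proof.* Fix a sign pattern $(\sigma_A,\sigma_X)$ taken by $x^k=(A^k,X^k)$ for infinitely many $k$, and consider those $k$. Let $q$ be the convex quadratic $f+\mu\langle\sigma_A,A\rangle$, restricted to the subspace of pairs that vanish wherever the pattern does. Then $q(x^k)=g_k$.

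The $A$-entries of $\nabla q(x^k)$ are $O(\sqrt{\Delta_k})$, by (11) for the last ISTA step. Its $X$-entries are entries of $2(U^{k-1}-U^k)$, since $X^k$ agrees with $U^{k-1}$ on its support. By (12), $\|\nabla q(x^k)\|^2=O(\Delta_k)\to0$.

The affine map $\nabla q$ has closed range, so it vanishes at some $\bar x$. Diagonalizing the Hessian of $q$ shows that $0\le q(x)-q(\bar x)\le c_q\|\nabla q(x)\|^2$ for a constant $c_q$. Thus $g_k-q(\bar x)=O(\Delta_k)$ for the chosen $k$, which forces $q(\bar x)=g^*$.

There are finitely many patterns, so one constant $c$ gives $g_k-g^*\le c\,(g_{k-1}-g_k)$ for all large $k$. Equivalently, $g_k-g^*\le\frac c{1+c}(g_{k-1}-g^*)$. Hence $\Delta_k\le g_{k-1}-g^*$ decays geometrically, and so do the increments (12). $\blacksquare$

## 3. EXAMPLES

We examine the limits of these results on three instances that can be solved by hand.

First, $C'$ can be much smaller than $C$. Take $Z=0$, $\eta=1$, $L_A=L_X=2$, $X^0=0$, and a symmetric $A^0\neq0$. For the minimizer $x^*=0$, we have $C=2\|A^0\|_F^2$ but $C'=0$. The sharper bound thus shows that the first iterate is already optimal.

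Second, the factor 2 in (6) cannot be reduced. We adapt the one-dimensional linear instance of [20]. Take $Z=0$, $\eta=0$, $\mu=L_A=1$, $L_X=2$, and $X^0=0$, and let $A^0$ have a single nonzero entry $a>0$. Then $x^*=0$. As long as this entry stays positive, (9) shows that at iteration $j$ it equals $a-r_j$, where $r_j=t_j^{-2}\sum_{i\le j}t_i^3$. Since $\sum_{i\le j}t_i=t_j^2$, the $r_j$ are running weighted means of the $t_i^2$, and so they increase. Choosing $a=2r_k$ gives $\delta_k=r_k=C/(4r_k)$. As $t_i\sim i/2$, we have $r_k\sim k^2/8$, and $(k+1)^2\delta_k/C\to2$.

Third, the fixed point claim in Theorem 2 has to allow for ties. Take $n=2$, $N=s=m=1$, $Z=(2,1)^T$, $\eta=0$, $\mu=2$, $\hat L=8$, $A^0_{12}=-2$, and $A^0_{21}=0$. Induction gives $A^k_{12}=-1-(3/4)^k$, $A^k_{21}=0$, and $X^k=(0,1)^T$. In the limit, $U=(1,1)^T$. The limiting code belongs to $H_s(U)$, but a rule that always prefers the lowest index would replace it by $(1,0)^T$.

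## 4. CONCLUSIONS

In this paper, we derived the $O(1/k^2)$ guarantee for convex doubly sparse transform learning from the subgradient identity (7) and the single estimate (8). The proof dispenses with the proximal gradient inequality and the auxiliary comparison point, and it improves the constant. The same identity gave the guarantee for the non-convex algorithm, for all non-negative weights and any number of ISTA steps, together with geometric convergence of the learnt transform. Explicit bounds on that geometric rate in terms of the data are left for future work.
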